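\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\alph*),font=\upshape,itemsep=0pt}
\newcommand{\tc}{\theta_{\mathrm c}}
\newcommand{\Tc}{T_{\mathrm c}}

\title{Present-biased Agents Who Abandon and Resume:\\ General Trajectories and a Sharp Threshold for Exploitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who puts a task aside may return to it before the deadline. The continuous-time trajectory formula of Akagi, Kim, and Kurashima excludes this behavior by a monotonicity assumption, and it applies only to power costs. We remove both restrictions. For every continuous discount function and every smooth, strictly convex, superlinear cost with zero marginal cost at rest, we construct the agent's least and greatest trajectories and show that they coincide for all but countably many goals. If the discount function is continuously differentiable, then for almost every goal the agent works in finitely many spells, given by an explicit recursion. We apply these results to the cost $v^\alpha$ and a smooth non-increasing discount function $D$ of the delay. Goals that the agent fails to reach never beat the best reachable goal if $D^{-\alpha/(\alpha-1)^2}$ is convex, and the exponent is best possible. Under hyperbolic discounting, such goals are useless for every deadline if and only if $\alpha\le(3+\sqrt5)/2$; beyond this value their advantage is unbounded.
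\end{abstract}

\section{Introduction}
Work on a long task is often interrupted even though nothing has changed. A student starts a term paper early, decides after two weeks that the course is not worth the trouble, and takes the paper up again when the end of term comes into view. Each decision is the best one by her judgment at that moment. The decisions conflict because the weights she gives to effort and reward shift as time passes.

Kleinberg and Oren \cite{KO} modeled such \emph{time inconsistency} by an agent who keeps replanning a path in a graph. Akagi, Kim, and Kurashima \cite{AKK} gave a continuous-time model in which the agent accumulates progress toward a goal. Their main theorem is a formula for the agent's trajectory, and it has two restrictions. The cost of working at speed $v$ must be $v^\alpha$, and a function $\zeta$ derived from the discount function must be non-increasing. The second restriction makes abandonment permanent, so it excludes the student above; the case where it fails is left open there. Their results on interventions cover exponential discounting, and hyperbolic discounting with $\alpha=2$.

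This paper determines the trajectory without the monotonicity assumption, for continuous discount functions and a broad class of smooth convex costs (Theorem~\ref{thm:main}). The dynamics is then a discontinuous differential equation that can have several solutions. We construct the least and the greatest, and show that tie-breaking matters for only countably many goals. For continuously differentiable discount functions and almost every goal, the agent has finitely many work spells. With power costs we obtain a formula whose one-spell case is that of \cite{AKK}, and we bound the number of restarts, integrated over goals, by the total increase of $\log\zeta$.

We then study interventions for the cost $v^\alpha$ and smooth non-increasing discount functions $D$ of the delay. A reward is \emph{exploitative} if it makes the agent work but is never earned. Such rewards bring no gain in the two cases solved in \cite{AKK}. We prove that they bring no gain whenever $D^{-\alpha/(\alpha-1)^2}$ is convex, including for agents who stop and resume (Theorem~\ref{thm:convex}). In contrast, if $D(u)$ is asymptotic to a multiple of $u^{-b}$ with $0<b<(\alpha-1)^2/\alpha$, their advantage grows as a power of the period, and we find its exact asymptotics (Theorem~\ref{thm:tail}). For hyperbolic discounting the dividing value is $\alpha=(3+\sqrt5)/2$. The same value decides whether equally spaced rewards are always optimal when exploitation is allowed (Theorem~\ref{thm:schedule}).

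The proofs are in the appendix.

\section{Related Work}
Generalized hyperbolic discounting \cite{LP} has a discount rate that falls with the delay, a property known as decreasing impatience \cite{Prelec}. The generalized Weibull family \cite{Takeuchi} also allows a rate that rises before it falls. We will see that resumption occurs in this family.

Rewards that are offered but not collected were studied in the graph model \cite{KO,AK}. Progress-based tasks, together with the goal-setting and scheduling problems, are due to Akagi, Marumo, and Kurashima \cite{AMK}, who found that exploitation can pay under quasi-hyperbolic discounting in discrete time. Akagi and Kurashima \cite{Delta} extended that model to general $\beta$--$\delta$ discounting. Our model, and the solution of the planning problem for power costs, come from \cite{AKK}. A recent preprint by Akagi et al.\ \cite{New} also treats interventions in continuous time. Its full text was not available to us. Our detailed comparisons are therefore with \cite{AKK}, and we claim no priority for special cases of our results, such as those for particular parametric families, that may appear there.

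Two of our techniques are classical. Extremal solutions of discontinuous scalar equations have a well-developed theory (see \cite{AH}), and our construction of them is a standard monotone iteration. Our count of restarts adapts the proof of Banach's indicatrix theorem \cite{Banach}. We give both arguments in full.

\section{Formulation of the Model}
\paragraph{Task and Perceived Cost.}
An agent starts with progress $0$ and receives a reward $R>0$ if its progress at the deadline $T>0$ is at least the goal $\theta>0$. At time $t$ it evaluates an absolutely continuous plan $y$, starting at its current progress, by
\[
\int_t^T\gamma_t(s)\,c(y'(s))\,ds-\gamma_t(T)R\cdot\mathbf 1[y(T)\ge\theta].
\]

\paragraph{Discount Function.}
We assume that $\gamma_t(s)\in(0,1]$ is jointly continuous on $0\le t\le s\le T$ and that $\gamma_t(t)=1$. This normalization is implicit in \cite{AKK}. We call the discounting \emph{stationary} if $\gamma_t(s)=D(s-t)$, where $D:[0,\infty)\to(0,1]$ is continuously differentiable and non-increasing, with $D(0)=1$.

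\paragraph{Cost Function.}
We set $c(v)=+\infty$ for $v<0$ and assume throughout that
\begin{equation}\label{eq:cost}
c\in C^1[0,\infty)\cap C^2(0,\infty),\quad c(0)=c'(0)=0,\quad c''>0\text{ on }(0,\infty),\quad \lim_{v\to\infty}c'(v)=\infty.
\end{equation}
Examples are $e^v-1-v$ and the \emph{power cost} $v^\alpha$ with $\alpha>1$.

\paragraph{Agent Behavior Model.}
At each moment the agent moves at the initial speed of a best plan. To describe these plans, define for $t<T$ and $v>0$
\[
u_{t,v}(s)=(c')^{-1}\!\left(\frac{c'(v)}{\gamma_t(s)}\right),\quad
Q(t,v)=\int_t^Tu_{t,v}(s)\,ds,\quad
C(t,v)=\int_t^T\gamma_t(s)c(u_{t,v}(s))\,ds.
\]
Both $Q(t,\cdot)$ and $C(t,\cdot)$ are increasing bijections of $(0,\infty)$. The \emph{speed} $V(t,\cdot)$ is the inverse of $Q(t,\cdot)$. The \emph{threshold} is $Z(t)=Q(t,\bar v(t))$, where $C(t,\bar v(t))=\gamma_t(T)R$. We put $Z(T)=0$.

\begin{lemma}\label{lem:plan}
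Suppose that $z>0$ units of work remain at time $t<T$. The best plan that reaches the goal is unique and has initial speed $V(t,z)$. The best plan that does not is to rest. The first is strictly better if $z<Z(t)$ and strictly worse if $z>Z(t)$, and they tie if $z=Z(t)$.
\end{lemma}

Accordingly, write $z(t)=\theta-x(t)$ for the remaining work. We call $x$, or equivalently $z$, a \emph{trajectory} if it is locally absolutely continuous on $[0,T)$ and
\begin{equation}\label{eq:ode}
z(0)=\theta,\qquad z'(t)=-\xi(t)V(t,z(t))\quad\text{a.e.},
\end{equation}
where $\xi:[0,T)\to[0,1]$ is measurable, equals $1$ where $z<Z$, and equals $0$ where $z>Z$. This definition allows every rule for breaking ties. The trajectory \emph{completes} the task if $x(T):=\lim_{t\uparrow T}x(t)$ equals $\theta$.

For the power cost, put $p=1/(\alpha-1)$ and
\[
A(t)=\int_t^T\gamma_t(s)^{-p}ds,\qquad \zeta(t)=\gamma_t(T)A(t)^{\alpha-1},\qquad \mu(E)=\int_E\frac{dt}{A(t)}.
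\]
Then $Q=vA$ and $C=v^\alpha A$, so $V(t,z)=z/A(t)$ and $Z=(R\zeta)^{1/\alpha}$. The function $\zeta$ is that of \cite{AKK}. Since $A(t)=O(T-t)$, we have $\mu[t,T)=\infty$ for all $t<T$.

\section{Properties of the Model}
\subsection{Formula of the Agent's Trajectory}
For a Borel set $W\subseteq[0,T)$, let $z_W$ solve \eqref{eq:ode} with $\xi=\mathbf 1_W$. Starting from $W_0^-=\emptyset$ and $W_0^+=[0,T)$, define
\[
W_{n+1}^-=\{t<T:z_{W_n^-}(t)<Z(t)\},\qquad W_{n+1}^+=\{t<T:z_{W_n^+}(t)\le Z(t)\}.
\]
Put $W^-=\bigcup_nW_n^-$, $W^+=\bigcap_nW_n^+$, and $x^\pm=\theta-z_{W^\pm}$. We will see that $x^-$ rests at ties, as in \cite[Theorem~1]{AKK}, and that $x^+$ works at ties.

The set $W^-$ is open in $[0,T)$, and we call its components \emph{spells}. A \emph{restart} is the left endpoint of a spell that does not contain time $0$; a late first start thus counts as a restart. Let $\nu(\theta)$ be the number of restarts. Finally, let $\Phi(t;s,z)$ be the solution of $\partial_t\Phi=-V(t,\Phi)$ that equals $z$ at time $s$.

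\begin{theorem}\label{thm:main}
For every continuous discount function and every cost satisfying \eqref{eq:cost}, the following hold.
\begin{enumerate}
\item Both $x^-$ and $x^+$ are trajectories, and every trajectory lies between them. They coincide for all but countably many $\theta$.
\item Suppose that $[0,T]$ splits into finitely many intervals on which $Z$ is monotone, and that $Z$ is non-increasing on all but $m$ of them. Then $\nu(\theta)\le m$ for every $\theta$.
\item If $\gamma$ is continuously differentiable in $(t,s)$, then $\nu(\theta)<\infty$ for almost every $\theta$. For the power cost, moreover,
\begin{equation}\label{eq:count}
\int_0^\infty\nu(\theta)\,\frac{d\theta}{\theta}\le\frac1\alpha\int_0^T\max\left\{\frac{\zeta'(t)}{\zeta(t)},0\right\}dt<\infty,
\end{equation}
where the left side is an upper integral.
\item If $\nu(\theta)<\infty$, the endpoints $s_i<t_i$ of the spells are given by $t_0=0$, $z_1=\theta$, and
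\begin{align*}
s_i&=\inf\{t\in(t_{i-1},T):Z(t)>z_i\},\\
t_i&=\inf\{t\in(s_i,T):\Phi(t;s_i,z_i)\ge Z(t)\},\qquad z_{i+1}=\Phi(t_i;s_i,z_i).
\end{align*}
Here $\inf\emptyset=T$, and the recursion stops when it returns $T$. The trajectory $x^-$ equals $\theta-\Phi(t;s_i,z_i)$ on the $i$th spell and is constant on each interval outside the spells. For the power cost,
\begin{equation}\label{eq:formula}
x^-(t)=\theta\left(1-\exp\left(-\sum_i\int_{\min(s_i,t)}^{\min(t_i,t)}\frac{ds}{A(s)}\right)\right).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{AKK} is the case of a power cost with $m=0$. There is then at most one spell, it starts at $0$, and $t_1$ is the abandonment time. Inequality \eqref{eq:count} is a quantitative version of that case, since its right side vanishes exactly when $\zeta$ is non-increasing. It is an equality when $\zeta$ first rises and then falls, because the goals in $[Z(0),\max Z)$ then have one restart each.

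The proof rests on a comparison between goals. An agent with less work left is working whenever an agent with more work left is. Hence trajectories of different goals never meet, and only a narrow range of goals can touch the threshold during a short time interval.

\subsection{Abandonment and Resumption}
Let the discounting be stationary, with discount rate $\rho=-D'/D$. For the power cost we use the notation
\[
q=\frac{\alpha-1}{\alpha},\qquad w=D^{-p},\qquad G(\tau)=\int_0^\tau w(u)\,du,\qquad H=\frac Gw.
\]
With remaining time $\tau=T-t$, we have
\begin{equation}\label{eq:H}
A(t)=G(\tau),\qquad Z(t)=R^{1/\alpha}H(\tau)^q,\qquad H'=1-p\rho H.
\end{equation}

\begin{proposition}\label{prop:rate}
Let the discounting be stationary.
\begin{enumerate}
\item If $\rho$ is non-increasing on $[0,T]$, then $Z$ is non-increasing for every cost. Conversely, if $Z$ is non-increasing for every power cost, then $\rho$ is non-increasing on $[0,T]$.
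\item Suppose that $[0,T]$ splits into finitely many intervals on which $\rho$ is monotone, and that $\rho$ is non-increasing on all but $m$ of them. Then $\nu(\theta)\le m$ for every power cost and every $\theta$.
\end{enumerate}
\end{proposition}

Thus the assumption of \cite{AKK}, imposed for all $\alpha$, is exactly weakly decreasing impatience. Without it, resumption does occur. Take the generalized Weibull function $D(u)=1/(1+u^4)$ with $\alpha=2$, $R=1$, $T=3$, and $\theta^2=0.59$. Then
\[
Z(0)^2=\tfrac{129}{205}>0.59,\qquad Z(1)^2=\tfrac{42}{85}<0.5,\qquad Z(2)^2=0.6.
\]
Since $\mu[0,1]\le\int_2^3 5u^{-5}du<0.063$, we have $z(1)^2\ge0.59e^{-0.126}>0.5$. The agent is therefore working at time $0$, resting at time $1$, and working again at time $2$.

\section{Optimal Goal-Setting Problem}
In this section and the next, the cost is $v^\alpha$ and the discounting is stationary. An intervener chooses $\theta$ to maximize $x(T)$, given $T$ and $R$. Let $X^*$ be the supremum of $x(T)$ over all goals and trajectories. Let $\tc$ be the supremum over completing trajectories, which is the optimum when exploitative rewards are forbidden.

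\begin{proposition}\label{prop:goal}
We have $0<\tc<\infty$. Every trajectory with $\theta<\tc$ completes the task, and so does $x^+$ with $\theta=\tc$. Moreover,
\begin{equation}\label{eq:goal}
\tc=\max_{W:\,\mu(W)=\infty}\ \inf_{t\in W}Z(t)\,e^{\mu(W\cap[0,t])},
\end{equation}
where $W$ ranges over Borel subsets of $[0,T)$. If $\zeta$ is non-increasing, $W=[0,T)$ attains the maximum.
\end{proposition}

\begin{theorem}\label{thm:convex}
Let $\kappa=\alpha/(\alpha-1)^2$, and suppose that $D^{-\kappa}$ is convex on $[0,T]$. Then, however ties are broken, $x(T)$ is non-increasing in $\theta$ on $(\tc,\infty)$ and is strictly smaller than $\tc$ there. In particular, $X^*=\tc$.
\end{theorem}

\begin{theorem}\label{thm:tail}
Suppose that $D(u)\sim(ku)^{-b}$ as $u\to\infty$, where $k>0$ and $0<b<1/\kappa$. Put $a=b/(\alpha-1)$, so that $a<q$. As $T\to\infty$, the value $\tc$ stays bounded, while
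\[
X^*\sim\frac{(1+a)^{1/\alpha}}{q\,k^{a}}\left(1-\frac aq\right)^{q/a-1}R^{1/\alpha}\,T^{\,q-a}.
\]
\end{theorem}

\begin{corollary}\label{cor:weibull}
Let $D(u)=(1+(ku)^\lambda)^{-b}$ with $k,b>0$ and $\lambda\ge1$. Then $X^*=\tc$ for every $T$ if and only if $\lambda b\ge(\alpha-1)^2/\alpha$. Otherwise $X^*/\tc\to\infty$ as $T\to\infty$. For hyperbolic discounting ($\lambda=b=1$), the condition is $\alpha\le(3+\sqrt5)/2$.
\end{corollary}

\paragraph{Effect of the Discount Function.}
Neither theorem assumes that $\zeta$ is monotone, and Theorem~\ref{thm:convex} covers the resuming agent of the previous section. Its exponent cannot be increased. For $\kappa'>\kappa$ and $D(u)=(1+u)^{-1/\kappa'}$, the function $D^{-\kappa'}$ is linear, yet Theorem~\ref{thm:tail} applies.

\paragraph{Effect of $\alpha$ and $T$.}
For hyperbolic discounting with $\alpha=2$, exploitation is useless and the optimal progress is bounded in $T$ \cite{AKK}. Both conclusions depend on the value of $\alpha$. For $\alpha=3$, completed goals remain bounded while $X^*$ has order $T^{1/6}$. This growth is slow, so the advantage may appear only over long periods.

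\section{Optimal Reward Scheduling Problem}
A schedule consists of $N$ stages with periods $T_i\ge0$, rewards $R_i\ge0$, and goals $\theta_i$, where $\sum_iT_i=T$ and $\sum_iR_i=R$. As in \cite{AKK}, the agent treats each stage as a separate task, and the objective is the total progress. A stage with no time or no reward yields no progress. The \emph{equal schedule} has $T_i=T/N$, $R_i=R/N$, and optimal goals.

\begin{theorem}\label{thm:schedule}
For the cost $v^\alpha$ and stationary discounting, the following hold.
\begin{enumerate}
\item Whether or not exploitative rewards are allowed, no schedule yields more than $T^qR^{1/\alpha}$, and the value of the equal schedule tends to this bound as $N\to\infty$.
\item Suppose that $H$ is concave on $[0,\infty)$, as it is for $D(u)=e^{-ku}$ and for $D(u)=(1+ku)^{-b}$ with $k,b>0$. Without exploitative rewards, the equal schedule is optimal for each $N$, and its value is non-decreasing in $N$. If $D^{-\kappa}$ is also convex, the same holds with exploitative rewards.
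\item Let $D(u)=(1+ku)^{-b}$ with $0<b<1/\kappa$. There is $\Tc\in(0,\infty)$ such that $X^*>\tc$ exactly when $T>\Tc$. With exploitative rewards, the equal schedule is not optimal for $N=2$ and $T=2\Tc$.
\end{enumerate}
\end{theorem}

For a hyperbolic agent who may be exploited, equal schedules are therefore optimal for all $T$ and $N$ if and only if $\alpha\le(3+\sqrt5)/2$. The limit under fine division, found in \cite{AKK} for two cases, holds for every stationary discount function and every $\alpha$.

\section{Conclusion}
The continuous-time model remains tractable when the agent can resume an abandoned task and when the cost is a general smooth convex function. For power costs, a convexity condition on the discount function rules out gains from exploitation, and its exponent is sharp. We do not know a corresponding criterion for general costs, or the optimal schedule in the setting of Theorem~\ref{thm:schedule}(c).

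\appendix
\section{Existing Results on Differential Equations}\label{app:ode}
Suppose that $V$ and $\partial_zV$ are continuous on $[0,T)\times(0,\infty)$ and that $0<V(t,z)\le z/(T-t)$. By Carath\'eodory's existence and uniqueness theorems \cite[Chapter~I]{Hale}, equation \eqref{eq:ode} has a unique solution $z_\xi$ for each measurable $\xi:[0,T)\to[0,1]$. It satisfies $\theta(1-t/T)\le z_\xi(t)\le\theta$ and so exists on all of $[0,T)$. Gr\"onwall's inequality gives two further facts.
\begin{enumerate}[label=(O\arabic*)]
\item If $\xi\le\tilde\xi$, then $z_\xi\ge z_{\tilde\xi}$.
\item If $\xi_n\to\xi$ pointwise, then $z_{\xi_n}\to z_\xi$ pointwise on $[0,T)$.
\end{enumerate}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:plan} and Two Auxiliary Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:plan}]
A plan that misses the goal has non-negative perceived cost, which is zero only for rest. Put $v=V(t,z)$ and $u=u_{t,v}$. Since $\gamma_t(s)c'(u(s))=c'(v)$, strict convexity gives
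\[
\gamma_t(s)c(y'(s))\ge\gamma_t(s)c(u(s))+c'(v)\,(y'(s)-u(s)),
\]
with equality only if $y'(s)=u(s)$. A plan that reaches the goal has $\int y'\ge z=\int u$. So $y'=u$ is the unique best such plan, and $u(t)=v$. Its perceived cost $C(t,V(t,z))-\gamma_t(T)R$ is strictly increasing in $z$ and vanishes at $Z(t)$.
\end{proof}

\begin{lemma}\label{lem:reg}
The speed $V$ satisfies the hypotheses of Appendix~\ref{app:ode}. The threshold $Z$ is continuous on $[0,T]$ and positive on $[0,T)$. If $\gamma$ is $C^1$, then $Z$ is $C^1$ on $[0,T)$ and $Z'<0$ near $T$.
\end{lemma}
\begin{proof}
The functions $Q$ and $C$ are continuous and have continuous positive derivatives in $v$. Hence $V$, $\partial_zV$, and $Z$ are continuous and positive for $t<T$. From $u_{t,v}\ge v$ we get $V\le z/(T-t)$. Let $\gamma_{\min}>0$ be the minimum of $\gamma$, and write $u=u_{t,\bar v(t)}$. By Jensen's inequality,
\[
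(T-t)\,c\!\left(\frac{Z(t)}{T-t}\right)\le\int_t^Tc(u)\,ds\le\frac R{\gamma_{\min}}.
\]
Since $c(v)/v\to\infty$, this forces $Z(t)\to0$ as $t\uparrow T$.

If $\gamma$ is $C^1$, so are $\bar v$ and $Z$, by the implicit function theorem. Differentiate the identities $Z=\int_t^Tu\,ds$ and $\int_t^T\gamma_t(s)c(u)\,ds=\gamma_t(T)R$, and use $\gamma_t(s)c'(u)=c'(\bar v)$ to eliminate $\int\partial_tu$. This gives
\[
c'(\bar v)Z'=c(\bar v)-\bar vc'(\bar v)+R\,\partial_t\gamma_t(T)-\int_t^T\partial_t\gamma_t(s)\,c(u)\,ds.
\]
The last two terms are bounded. As $t\uparrow T$ we have $\bar v\to\infty$, since $C(t,v)\to0$ for each fixed $v$. By convexity, $c(\bar v)-\bar vc'(\bar v)\le c(1)-c'(\bar v)\to-\infty$.
\end{proof}

We will often use the following immediate property of trajectories:
\begin{equation}\label{eq:freeze}
\text{if $z(s)>\max_{[s,r]}Z$, then $z$ is constant on $[s,r]$.}
\end{equation}

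\begin{lemma}\label{lem:compare}
Let $(z,\xi)$ and $(\tilde z,\tilde\xi)$ be trajectories with goals $\theta<\tilde\theta$. Then $z<\tilde z$ and $\xi\ge\tilde\xi$ on $[0,T)$. For every $T'<T$ and compact interval $K\subset(0,\infty)$ there is a constant $M$ such that $\tilde\theta-\theta\le M(\tilde z(t)-z(t))$ whenever $\theta,\tilde\theta\in K$ and $t\le T'$. For the power cost, $\tilde z/z$ is non-decreasing.
\end{lemma}
\begin{proof}
As long as $z<\tilde z$, the inequality $\tilde\xi>0$ implies $z<\tilde z\le Z$, and so $\xi=1$. Thus $\xi\ge\tilde\xi$ and
\[
(\tilde z-z)'\ge-\tilde\xi\,\bigl(V(t,\tilde z)-V(t,z)\bigr)\ge-L(\tilde z-z),
\]
where $L$ bounds $\partial_zV$ on $[0,T']\times[(1-T'/T)\min K,\max K]$. Hence the gap stays at least $e^{-Lt}(\tilde\theta-\theta)$ on $[0,T']$ and never closes. For the power cost, $(\log(\tilde z/z))'=(\xi-\tilde\xi)/A\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
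\begin{proof}
(a) By (O1) and induction, the sets $W_n^-$ increase and the sets $W_n^+$ decrease. By (O2), $z_{W_n^-}\downarrow z_{W^-}$ and $z_{W_n^+}\uparrow z_{W^+}$. Therefore
\[
W^-=\{t<T:z_{W^-}(t)<Z(t)\},\qquad W^+=\{t<T:z_{W^+}(t)\le Z(t)\},
\]
and both $x^\pm$ are trajectories. Let $(z,\xi)$ be any trajectory. If $\mathbf 1_{W_n^-}\le\xi\le\mathbf 1_{W_n^+}$, then $z_{W_n^+}\le z\le z_{W_n^-}$, which gives the same bounds on $\xi$ for $n+1$. They hold for $n=0$, so $x^-\le x\le x^+$.

Fix a rational $t\in[0,T)$. By Lemma~\ref{lem:compare}, the intervals $[z_{W^+}(t),z_{W^-}(t)]$ of different goals are disjoint, so only countably many have positive length. Taking the union over $t$ and using continuity proves (a).

From now on write $W=W^-$ and $z=z_W$. We claim that, for $s<r<T$,
\begin{equation}\label{eq:nostart}
\text{if $Z\le z(s)$ on $[s,r]$, then $W\cap[s,r]=\emptyset$.}
\end{equation}
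Indeed, if $W_n^-$ misses $[s,r]$, then on this interval $z_{W_n^-}=z_{W_n^-}(s)\ge z(s)\ge Z$. So $W_{n+1}^-$ misses it too, and the claim follows by induction. A restart $s$ lies in the closure of $W$ but not in $W$. Together with \eqref{eq:nostart}, this shows that
\begin{equation}\label{eq:restart}
z(s)=Z(s),\quad\text{and}\quad Z(t)>Z(s)\text{ for some $t>s$ arbitrarily close to $s$.}
\end{equation}

(b) Let a restart $s$ lie in $[l,r)$, where $[l,r]$ is one of the given intervals. By \eqref{eq:restart}, this is one of the $m$ exceptional intervals, and $Z$ is non-decreasing on it. For $t\in(s,r)$ we then have $z(t)<z(s)=Z(s)\le Z(t)$. So $[l,r)$ contains no later restart, and $\nu(\theta)\le m$.

(c) By Lemma~\ref{lem:reg}, there is $T'<T$ with $Z'<0$ on $[T',T)$. By \eqref{eq:restart}, every restart $s$ has $Z'(s)\ge0$ and so lies in $[0,T']$. Fix a compact interval $K$ of goals, and divide $[0,T']$ into $n$ equal closed cells. For a cell $J$, let $E_J$ be the convex hull of the goals in $K$ that have a restart in $J$.

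Let $l$ be the left endpoint of $J$. A trajectory that touches $Z$ in $J$ satisfies
\[
\min_JZ\le z(l)\le\max_JZ,
\]
by the monotonicity of $z$ and by \eqref{eq:freeze}. Lemma~\ref{lem:compare} therefore bounds the length of $E_J$ by $M\int_J|Z'|$. If $E_J\ne\emptyset$, then $Z'\ge0$ somewhere in $J$. Hence $Z'\ge-\omega_n$ throughout $J$, where $\omega_n\to0$ is the modulus of continuity of $Z'$ on $[0,T']$ at scale $T'/n$. It follows that
\[
\sum_J|E_J|\le M\left(\int_0^{T'}\max\{Z',0\}\,dt+T'\omega_n\right).
\]
Any finite set of restarts occupies distinct cells for large $n$, so $\nu\le\liminf_n\sum_J\mathbf 1_{E_J}$ on $K$. By Fatou's lemma the right side is integrable. Since $K$ is arbitrary, $\nu$ is finite almost everywhere.

For the power cost, define $E_J$ using all goals in $(0,\infty)$. The last assertion of Lemma~\ref{lem:compare} gives
\[
\int_{E_J}\frac{d\theta}\theta\le\log\frac{\max_JZ}{\min_JZ}\le\int_J|(\log Z)'|\,dt.
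\]
The same argument, applied to $(\log Z)'=\zeta'/(\alpha\zeta)$, yields \eqref{eq:count}.

(d) List the spells in order. Let $s_i<t_i$ be their true endpoints, and put $z_i=z(s_i)$. On $[t_{i-1},s_i)$ we have $z=z_i\ge Z$. Just after $s_i$ there are points with $Z>z_i$: this is \eqref{eq:restart} if $s_i$ is a restart, and it follows from continuity if $s_i=0\in W$. This proves the formula for $s_i$. On the spell, $z(t)=\Phi(t;s_i,z_i)<Z(t)$, with equality at $t_i$ unless $t_i=T$. This proves the formulas for $t_i$ and $z_{i+1}$. After the last spell, or throughout if there is none, $z$ is constant and at least $Z$, so the recursion stops. For the power cost, $\Phi(t;s,z)=ze^{-\mu[s,t]}$, which gives \eqref{eq:formula}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}
\begin{proof}
(a) Measure time $r$ backward from the deadline. By Lemma~\ref{lem:plan},
\[
Z(T-\tau)=\max\left\{\int_0^\tau v(r)\,dr:\ v\ge0,\ \int_0^\tau\frac{D(\tau-r)}{D(\tau)}\,c(v(r))\,dr\le R\right\}.
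\]
If $\rho$ is non-increasing, the weight $D(\tau-r)/D(\tau)=\exp\int_{\tau-r}^\tau\rho$ is non-increasing in $\tau$. A feasible $v$, extended by zero, then stays feasible for larger $\tau$. So $Z$ is non-increasing.

Conversely, suppose that for every $p>0$ the function
\[
pH(\tau)=p\int_0^\tau\exp\left(-p\int_u^\tau\rho\right)du
\]
is non-decreasing on $(0,T]$. As $p\to\infty$, it tends to $1/\rho(\tau)\in(0,\infty]$. Indeed, if $\rho(\tau)>0$, the range $u\le\tau-\delta$ contributes $o(1)$, and on the remaining range $\rho$ is close to $\rho(\tau)$. If $\rho(\tau)=0$, then $\rho\le\varepsilon$ near $\tau$, and the lower limit is at least $1/\varepsilon$ for every $\varepsilon>0$. So $1/\rho$ is non-decreasing.

(b) On an interval where $\rho$ is non-increasing, $H'$ stays non-negative once it is non-negative. Otherwise there are $u<v$ in it with $H'(u)=0$ and $H'<0$ on $(u,v]$. Then $\rho(v)H(v)\le\rho(u)H(u)$, and \eqref{eq:H} gives $H'(v)\ge0$, a contradiction. In the same way, where $\rho$ is non-decreasing, $H'$ stays non-positive once it is non-positive.

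Since $H'(0)=1$, each point with $H'<0$ is therefore joined, by an interval on which $H'\le0$, to the right endpoint of one of the $m$ exceptional intervals. So there are at most $m$ intervals on which $H$ is non-increasing and outside which $H'\ge0$. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:goal}}
\begin{proof}
By \eqref{eq:H}, with $\tau=T-t$,
\begin{equation}\label{eq:slope}
\frac{d}{dt}\log\left(Z(t)e^{\mu[0,t]}\right)=\frac{1-q\,w(\tau)H'(\tau)}{G(\tau)}.
\end{equation}
This is positive for small $\tau$, because $w(0)H'(0)=1$ and $q<1$.

Suppose that $\mu(W)=\infty$ and that $\theta$ is at most the infimum in \eqref{eq:goal}. Then $z_W\le Z$ on $W$, so $W\subseteq W_n^+$ for all $n$ by induction. Thus $\mu(W^+)=\infty$, and $x^+$ completes the task. This proves ``$\ge$'' in \eqref{eq:goal}. Taking $W=[0,T)$ and using \eqref{eq:slope} gives $\tc>0$. By \eqref{eq:freeze}, a completing trajectory satisfies
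\begin{equation}\label{eq:below}
z(t)\le\max_{[t,T]}Z\qquad(0\le t<T),
\end{equation}
so $\tc<\infty$. By Lemma~\ref{lem:compare}, all trajectories with $\theta<\tc$ complete the task.

Now let $\theta_n$ increase strictly to $\tc$. By Lemma~\ref{lem:compare}, the sets $W^+$ of these goals decrease to a set $W$, and their trajectories increase to $z(t)=\tc e^{-\mu(W\cap[0,t])}$. Hence $W=\{t<T:z(t)\le Z(t)\}$, and $z$ is a trajectory. It inherits \eqref{eq:below}, so it completes the task, and so does $x^+$. This $W$ attains equality in \eqref{eq:goal}. If $Z$ is non-increasing, \eqref{eq:below} shows that $W=[0,T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
For $0\le s\le t<T$, put
\[
\Psi_s(t)=Z(t)\left(e^{\mu[s,t]}-1\right).
\]
Since $z(s)\le z(t)e^{\mu[s,t]}$, every trajectory satisfies
\begin{equation}\label{eq:Psi}
z(t)\le Z(t)\quad\Longrightarrow\quad z(s)-z(t)\le\Psi_s(t).
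\end{equation}
Equality holds if the agent works throughout $(s,t)$ and $z(t)=Z(t)$.

\begin{lemma}\label{lem:key}
If $D^{-\kappa}$ is convex on $[0,T]$, then $\Psi_s$ is non-decreasing on $[s,T)$.
\end{lemma}
\begin{proof}
With $\tau=T-t$, differentiation gives
\[
\Psi_s'(t)=\frac{Z(t)e^{\mu[s,t]}}{G(\tau)}\left(1-q\,w(\tau)H'(\tau)\left(1-e^{-\mu[s,t]}\right)\right).
\]
Put $f=D^{-\kappa}$ and $\eta=f(\tau)\ge1$. Since $p/\kappa=q$, we have $w=f^q$ and $wH'=f^q-qGf'/f$. If $\eta=1$, then $w(\tau)H'(\tau)\le1$, and so $\Psi_s'(t)\ge0$. Assume that $\eta>1$.

By convexity, $k:=f'(\tau)\ge(\eta-1)/\tau>0$. The tangent $\ell(u)=\eta+k(u-\tau)$ lies below $f$ on $[0,T]$ and equals $1$ at some $u_0\in[0,\tau)$. Hence, for $u\in[\tau,T]$,
\[
G(u)\ge\int_{u_0}^u\ell^q=\frac{\ell(u)^{1+q}-1}{k(1+q)}.
\]
We use this bound at $u=\tau$, and also in $\mu[s,t]=\int_\tau^{T-s}du/G(u)$. It gives
\[
q\,w(\tau)H'(\tau)\le\frac1{U(\eta)},\qquad \mu[s,t]\le I(\eta),
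\]
where
\[
U(\eta)=\frac{(1+q)\eta}{q(\eta^{1+q}+q)},\qquad I(\eta)=\int_\eta^\infty\frac{1+q}{v^{1+q}-1}\,dv.
\]
It remains to show that $1-e^{-I}\le U$, that is, $e^I(1-U)\le1$ on $(1,\infty)$. The left side tends to $1$ at infinity, so it suffices to show that it is non-decreasing. Write $Y=\eta^{1+q}$. Then $I'=-(1+q)/(Y-1)$ and $U'=-(1+q)(Y-1)/(Y+q)^2$, so
\begin{align*}
\bigl(e^I(1-U)\bigr)'&=\frac{(1+q)e^I}{Y-1}\left(\frac{(Y-1)^2}{(Y+q)^2}-1+U\right)\\
&=\frac{(1+q)^2e^I}{q(Y-1)(Y+q)^2}\left(\eta^{2+q}-2q\eta^{1+q}+q\eta+q(1-q)\right).
\end{align*}
Since $0<q<1<\eta$, we have $\eta^{2+q}\ge q\eta^{1+2q}$. The last factor is therefore at least $q\eta(\eta^q-1)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Choose $T'<T$ so that \eqref{eq:slope} is positive on $[T',T)$. Let $z$ and $\tilde z$ be trajectories with goals $\tc<\theta<\tilde\theta$.

First, $z>Z$ on $[T',T)$. If instead $z(t)\le Z(t)$ at some point there, working at full speed from $t$ onward would keep the remaining work at or below $Z$. This would give a completing trajectory with goal $\theta>\tc$. It follows that
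\begin{equation}\label{eq:gap}
x(T)=\theta-z(T')<\theta-Z(T').
\end{equation}

The set $O=\{t<T:z(t)<Z(t)\}$ is open in $[0,T)$ and contained in $[0,T')$. By Lemma~\ref{lem:compare}, $\tilde z>Z$ outside $O$, so $\tilde z$ makes all its progress in $O$. Consider a component of $O$ with endpoints $s<r$. Since $r<T$, we have $z(r)=Z(r)$ and hence $z(s)-z(r)=\Psi_s(r)$. If $\tilde z$ makes progress on this component, let $t$ be the last point of $[s,r]$ with $\tilde z(t)\le Z(t)$. By \eqref{eq:Psi} and Lemma~\ref{lem:key},
\[
\tilde z(s)-\tilde z(r)=\tilde z(s)-\tilde z(t)\le\Psi_s(t)\le\Psi_s(r)=z(s)-z(r).
\]
Summing over the at most countably many components gives $\tilde x(T)\le x(T)$. Finally, letting $\theta\downarrow\tc$ in \eqref{eq:gap} gives $\tilde x(T)\le\tc-Z(T')<\tc$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:tail} and Corollary \ref{cor:weibull}}
\begin{proof}[Proof of Theorem \ref{thm:tail}]
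Both $X^*$ and $\tc$ are proportional to $R^{1/\alpha}$, so take $R=1$. As $u\to\infty$,
\[
G(u)\sim\frac{k^au^{1+a}}{1+a},\qquad H(u)\sim\frac u{1+a}.
\]
In particular, $1/G$ is integrable at infinity. Put $c_0=(1+a)^{1-q}/(ak^a)$ and fix $\varepsilon>0$. These asymptotics, together with $e^v-1\sim v$ as $v\to0$, give a $\tau_1$ such that, for all $\tau_1\le\tau\le T$,
\begin{equation}\label{eq:asym}
H(\tau)^q\left(e^{\int_\tau^T1/G}-1\right)\le(1+\varepsilon)\,c_0\,\tau^q\left(\tau^{-a}-T^{-a}\right).
\end{equation}

Let $T>\tau_1$ and $Z_1=\max_{[0,\tau_1]}H^q$, and consider any trajectory. If $z(T-\tau_1)\le Z_1$, then $\theta\le Z_1\exp\int_{\tau_1}^\infty1/G$, a bound independent of $T$. By \eqref{eq:below}, this case includes all completing trajectories, so $\tc$ is bounded.

Otherwise $z>Z$ on $[T-\tau_1,T)$. If $x(T)>0$, there is a last time $T-\tau$ at which $z\le Z$, and $\tau>\tau_1$. By \eqref{eq:Psi} with $s=0$ and by \eqref{eq:asym},
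\[
x(T)\le(1+\varepsilon)\,c_0\,T^{q-a}\max_{0\le\sigma\le1}\left(\sigma^{q-a}-\sigma^q\right).
\]
The maximum equals $\frac aq(1-\frac aq)^{q/a-1}$ and is attained at $\sigma=(1-a/q)^{1/a}$. Since $1-q=1/\alpha$, this is the required upper bound.

For the lower bound, take this $\sigma$ and $\theta=\min_{[\sigma T,T]}H^q$. Then $x^+$ works throughout $[0,(1-\sigma)T]$, so
\[
x^+(T)\ge\theta\left(1-e^{-\int_{\sigma T}^T1/G}\right)\sim c_0\,T^{q-a}\left(\sigma^{q-a}-\sigma^q\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weibull}]
The function $(1+(ku)^\lambda)^{1/\lambda}$ is convex, being a norm of $(1,ku)$. Its power with exponent $\lambda b\kappa$ is $D^{-\kappa}$. If $\lambda b\kappa\ge1$, this power is convex and Theorem~\ref{thm:convex} applies. Otherwise Theorem~\ref{thm:tail} applies, since $D(u)\sim(ku)^{-\lambda b}$. For $\lambda b=1$, the condition reads $\alpha^2-3\alpha+1\le0$.
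\end{proof}

\subsection{Proof of Theorem \ref{thm:schedule}}
\begin{proof}
Let $g(T)$ be the optimal progress in one stage with reward $1$. It is $X^*$ if exploitation is allowed and $\tc$ otherwise. Put $h=g^{1/q}$ and $h(0)=0$. For fixed periods, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\max_{R_1+\dots+R_N=R}\ \sum_ig(T_i)R_i^{1/\alpha}=\Bigl(\sum_ih(T_i)\Bigr)^qR^{1/\alpha},
\end{equation}
and the maximum is attained when $R_i$ is proportional to $h(T_i)$.

(a) A goal above $\max Z$ produces no progress, and $H(\tau)\le\tau$. Hence $h(T)\le T$, which gives the upper bound. For small $T$, \eqref{eq:slope} is positive throughout the stage, so \eqref{eq:goal} gives $h(T)\ge H(T)$. Since $H(T)/T\to1$ as $T\to0$, we obtain $Nh(T/N)\to T$.

(b) For the two examples, $H(\tau)$ equals, respectively,
\[
\frac{1-e^{-pk\tau}}{pk}\qquad\text{and}\qquad\frac{\eta-\eta^{-a}}{k(1+a)},\quad\text{where }\eta=1+k\tau,\ a=bp.
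\]
Both are concave. In general, a concave $H$ that is positive on $(0,\infty)$ is non-decreasing. Without exploitation, Proposition~\ref{prop:goal} then gives
\[
h(T)=\min_{0<\tau\le T}F_\tau(T),\qquad F_\tau(T)=H(\tau)\exp\left(\frac1q\int_\tau^T\frac{du}{G(u)}\right).
\]
By \eqref{eq:slope}, $F_\tau(T)$ decreases in $\tau$ near $0$, so the minimum exists and $h$ is continuous. Also $h\le H$.

We show that at each $T>0$ some concave function majorizes $h$ near $T$ and equals it at $T$. If $\tau=T$ is a minimizer, take $H$. Otherwise an interior minimizer $\tau$ satisfies $qw(\tau)H'(\tau)=1$. Since $H'\le1$ and $w$ is non-decreasing, $qw\ge1$ on $[\tau,\infty)$. On this interval $F_\tau''=F_\tau(1-qw)/(qG)^2\le0$, so we can take $F_\tau$.

It follows that $h$ is concave. Otherwise $h$ minus one of its chords has a negative interior minimum. At the leftmost minimizer, the local majorant minus the chord is concave and has a local minimum, so it is locally constant. This produces a minimizer further to the left, a contradiction.

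Concavity and $h(0)=0$ imply that $\sum_ih(T_i)\le Nh(T/N)$ and that $Nh(T/N)$ is non-decreasing in $N$. If $D^{-\kappa}$ is convex, allowing exploitation does not change $h$, by Theorem~\ref{thm:convex}.

(c) Take $R=1$. Here $wH'=(\eta^a+a/\eta)/(1+a)$ increases strictly from $1$ to $\infty$. Let $\tau_0>0$ be the root of $qwH'=1$, and put
\[
\Lambda(\tau)=\exp\int_{\tau_0}^\tau\frac{du}{G(u)},\qquad\varphi=\frac{H^q}\Lambda.
\]
Since $(\log\varphi)'=(qwH'-1)/G$, the function $\varphi$ strictly decreases up to $\tau_0$ and strictly increases afterward. Proposition~\ref{prop:goal} gives $\tc=\varphi(\min(T,\tau_0))\Lambda(T)$. Goals above $Z(0)=\varphi(T)\Lambda(T)$ produce no progress, so $X^*=\tc$ for $T\le\tau_0$.

Let $T>\tau_0$. The goals in $(\tc,Z(0)]$ have the form $\varphi(\tau)\Lambda(T)$ with $\tau\in(\tau_0,T]$. With remaining time $u$, uninterrupted work leaves $\varphi(\tau)\Lambda(u)$, while the threshold is $\varphi(u)\Lambda(u)$. So the agent works until $u=\tau$ and then stops. It never resumes, since $Z$ is non-increasing. Its progress is
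\[
P_\tau(T)=\varphi(\tau)\bigl(\Lambda(T)-\Lambda(\tau)\bigr).
\]
This exceeds $\tc$ exactly when
\[
\Lambda(T)>B(\tau):=\frac{\varphi(\tau)\Lambda(\tau)}{\varphi(\tau)-\varphi(\tau_0)}.
\]
As $B>\Lambda$, this inequality already implies $\tau<T$. Hence $X^*>\tc$ if and only if $\Lambda(T)>\inf_{\tau>\tau_0}B(\tau)$. By Theorem~\ref{thm:tail}, the infimum is less than $\lim_{T\to\infty}\Lambda(T)$. Since $B>\Lambda$ and $B(\tau)\to\infty$ as $\tau\downarrow\tau_0$, it is attained at some $\tau_*\in(\tau_0,\infty)$. Defining $\Tc>\tau_*$ by $\Lambda(\Tc)=B(\tau_*)$ proves the first assertion.

With exploitation, $g=\varphi(\tau_0)\Lambda$ on $[\tau_0,\Tc]$. On $[\Tc,\infty)$ we have $g\ge P_{\tau_*}$, with equality at $\Tc$. Moreover,
\[
P_{\tau_*}'(\Tc)=\varphi(\tau_*)\Lambda'(\Tc)>\varphi(\tau_0)\Lambda'(\Tc).
\]
Thus the lower right derivative of $h=g^{1/q}$ at $\Tc$ exceeds its left derivative, and $h(\Tc-\varepsilon)+h(\Tc+\varepsilon)>2h(\Tc)$ for small $\varepsilon>0$. By \eqref{eq:holder}, the periods $\Tc\pm\varepsilon$ yield more progress than the equal schedule.
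\end{proof}

\end{document}
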